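# Gaussian Determinantal Point Processes Beat the iid Rate on Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The determinantal point process (DPP) built on a Gaussian kernel is a standard way to draw a diverse subset of data, and in experiments it produces better coresets than iid sampling. The known proofs that a DPP improves on the iid rate concern other kernels, and assume that the data come from a regular distribution. We prove such a result for the Gaussian kernel, with no distributional assumption. On any finite subset of a ball in $\mathbb R^d$, with any quality scores and any bandwidth that is not too small, Lipschitz statistics of a Gaussian $m$-DPP are sub-Gaussian with variance $\mathcal O(m^{1-1/d})$, against $\mathcal O(m)$ for independent draws. Once the quality scores are calibrated to prescribed inclusion probabilities, a step we show to be necessary, this gives $\epsilon$-coresets of size $\tilde{\mathcal O}(\epsilon^{-2d/(d+1)})$. In even dimension, multiplying the kernel by an explicit complex phase lowers the variance to $\mathcal O(m^{1-2/d})$ and the size to $\tilde{\mathcal O}(\epsilon^{-2d/(d+2)})$. This variance is minimax optimal among Hermitian DPPs, up to a factor that does not depend on $d$. We deduce worst-case guarantees for $k$-means.

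## 1 Introduction

A coreset is a small weighted subset of a data set that preserves the cost of a learning task, for all parameters at once, up to a relative error $\epsilon$. Independent sampling needs about $\epsilon^{-2}$ points for this. Repulsive sampling avoids redundant points and should need fewer. Four lines of work bear on this question.

1. *Independent sampling* (Langberg and Schulman, 2010; Feldman and Langberg, 2011). Points are drawn in proportion to their sensitivity. The guarantees hold on every data set, and the cost estimator has variance of order $1/m$ for $m$ samples.

2. *DPPs built directly on the data.* Tremblay, Barthelmé and Amblard (2019) introduced DPP coresets. They proposed a sampler based on the Gaussian kernel and another based on the Vandermonde matrix. In their low-dimensional experiments the first is clearly better than the ideal iid scheme. Their coreset theorem, however, has the iid order $\epsilon^{-2}$, and both samplers are offered as heuristics. They ask for sharper concentration inequalities, for the right bandwidth, and for the optimal kernel.

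3. *Discretized continuous DPPs.* Orthogonal polynomial ensembles on a cube have variance of order $m^{-1-1/d}$ (Bardenet and Hardy, 2020). Bardenet et al. (2021, 2024) transferred this rate to iid data with a regular density, and obtained the first DPP coresets of size $o(\epsilon^{-2})$. Jaquard and Keriven (2026) treat the Vandermonde sampler for iid data in a cube. Tran et al. (2026a,b) use wavelets and diffusion geometry, and Chakraborty et al. (2026) apply the rate $m^{-1-1/d}$ to clustering under assumptions on the data. On complex manifolds of real dimension $d$, continuous DPPs reach $m^{-1-2/d}$ (Berman, 2024; Lemoine and Bardenet, 2024).

4. *Partitions and discrepancy.* Stratifying along a grid gives variance $m^{-1-2/d}$ for Lipschitz functions (Haber, 1966). Discrepancy methods give samples of size $o(\epsilon^{-2})$ for many geometric queries (Matoušek et al., 1993; Phillips, 2013). Fast rates are thus available by other means, but these constructions say nothing about kernel DPPs.

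This paper continues the second line. The methods of the third rely on a continuous limit, which an arbitrary data set does not have, and on kernels close to projections, which a Gaussian $L$-ensemble has no evident reason to produce. To our knowledge, no rate faster than $1/m$ has been proved for the Gaussian $m$-DPP on general data.

### 1.1 Contributions

We study the ordinary Gaussian kernel together with a *twisted* one, which differs from it by a complex phase. Set $p=d$ for the former and $p=\lceil d/2\rceil$ for the latter.

**Theoretical contributions.**

- Theorem 5, our main result. For every data set and all quality scores, Lipschitz statistics of the Gaussian $m$-DPP are sub-Gaussian with variance $\mathcal O(m^{1-1/p})$. The constant is absolute, and the bound is uniform over all bandwidths above an explicit threshold. The exponent improves automatically when the data lie on an algebraic set of lower dimension. Corollary 7 covers the Vandermonde sampler.
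- Theorem 8. A calibrated Gaussian $m$-DPP gives coresets of size $\tilde{\mathcal O}(\epsilon^{-2p/(p+1)})$.
- Proposition 9. Without calibration, the sampler can fail to give a coreset, however large $m$ is.
- Theorem 10. In even dimension, no Hermitian DPP or $m$-DPP improves on the worst-case variance of the twisted kernel by more than an absolute factor.

Of independent interest is a fact about Gaussian kernel matrices (Proposition 6): doubling the ridge parameter lowers the effective dimension $\mu$ by only $\mathcal O(\mu^{1-1/p})$, whatever the points and their weights.

**Algorithmic contributions.** We obtain $k$-means coresets of size $\mathcal O(k\log n\,(d/\epsilon^2)^{p/(p+1)})$ for every set of $n$ points (Theorem 11). Calibration is performed by a simple iteration, with a polynomial bound on the number of steps (Lemma 12). We report no experiments.

### 1.2 Organization of the paper

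Section 2 fixes notation. Section 3 contains the concentration and coreset theorems, followed by the two negative results. Section 4 treats $k$-means, Section 5 discusses computation, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Background

Let $\mathcal X=\{x_1,\dots,x_n\}$ be distinct points of $\mathbb R^d$ contained in a ball of radius $R$. For a function $g$ on $\mathcal X$, $\mathrm{Lip}(g)$ denotes its Lipschitz constant on $\mathcal X$. For a random vector $Y$ in a Hilbert space, we write $\mathrm{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$.

### 2.1 Coresets

We use the framework of Tremblay et al. (2019). The cost of a parameter $\theta$ in a metric space $\Theta$ is $L(\theta)=\sum_i f(x_i,\theta)$, where $f\ge0$ is $\gamma$-Lipschitz in $\theta$. We assume that $\langle f\rangle_{\rm opt}=\inf_\theta L(\theta)/n$ is positive. A subset $\mathcal S\subseteq\{1,\dots,n\}$ with weights $\omega_i>0$ defines the estimate $\hat L(\theta)=\sum_{i\in\mathcal S}\omega_if(x_i,\theta)$.

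**Definition 1 (Coreset).** The weighted subset is an $\epsilon$-coreset if $|\hat L(\theta)-L(\theta)|\le\epsilon L(\theta)$ for all $\theta\in\Theta$.

### 2.2 Determinantal point processes

Let $\mathsf L$ be an $n\times n$ Hermitian positive semi-definite matrix. The DPP with $L$-ensemble $\mathsf L$ draws $\mathcal S$ with probability proportional to $\det\mathsf L_{\mathcal S}$. The $m$-DPP is this law conditioned on $|\mathcal S|=m$ (Kulesza and Taskar, 2012). For any sampling scheme, write
$$\pi_i=\mathbb P(i\in\mathcal S),\qquad w_{ij}=\pi_i\pi_j-\mathbb P(i,j\in\mathcal S)\quad(i\ne j).$$
We use three known facts.

- **(D1)** The DPP has marginal kernel $\mathsf K=\mathsf L(\mathsf I+\mathsf L)^{-1}$, with $\pi_i=\mathsf K_{ii}$ and $w_{ij}=|\mathsf K_{ij}|^2$. Hence, for a complex diagonal matrix $\mathsf Z$,
$$\mathrm{Var}\Big(\sum_{i\in\mathcal S}\mathsf Z_{ii}\Big)=\mathrm{Tr}\big(\mathsf K\mathsf Z^*(\mathsf I-\mathsf K)\mathsf Z\big).$$

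- **(D2)** DPPs and $m$-DPPs are strongly Rayleigh (Borcea et al., 2009, Proposition 3.5 and Corollary 4.18). In particular $w_{ij}\ge0$. For an $m$-DPP, it also follows that $y\mapsto\log\mathbb E\prod_{i\in\mathcal S}y_i$ is concave on $(0,\infty)^n$ (Güler, 1997).

- **(D3)** If $\mathsf L$ is positive definite, there are nested random sets $\mathcal S_0\subset\dots\subset\mathcal S_n$ such that $\mathcal S_j$ follows the $j$-DPP. This is Theorem 4.19 of Borcea et al. (2009), on the stochastic ordering of successive levels, combined with Strassen's coupling theorem.

When the sample size is fixed at $m$, we have $\sum_{j\ne i}w_{ij}=\pi_i(1-\pi_i)$. This gives the Sen–Yates–Grundy formula
$$\mathrm{Var}\Big(\sum_{i\in\mathcal S}g(x_i)\Big)=\sum_{i<j}w_{ij}\|g(x_i)-g(x_j)\|^2.\tag{1}$$

### 2.3 Gaussian kernels and calibration

For $z,z'\in\mathbb C^p$, let $\langle z,z'\rangle=\sum_l z(l)\overline{z'(l)}$. We embed the data isometrically in $\mathbb C^p$ in one of two ways.

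- *Ordinary:* $p=d$ and $z_i=x_i$.
- *Twisted:* $p=\lceil d/2\rceil$ and $z_i=\big(x_i(1)+\mathrm i\,x_i(2),\ x_i(3)+\mathrm i\,x_i(4),\dots\big)$, with a zero coordinate appended if $d$ is odd.

**Definition 2 (Gaussian $L$-ensemble).** Given a bandwidth $\tau>0$ and quality scores $q_i>0$, set
$$\mathsf L_{ij}=q_iq_j\exp\left(-\frac{\|x_i-x_j\|^2}{2\tau^2}+\mathrm i\,\frac{\mathrm{Im}\langle z_i,z_j\rangle}{\tau^2}\right).$$

In the ordinary case the phase vanishes, and $q\equiv1$ gives the kernel of Tremblay et al. (2019). In both cases $\mathsf L$ is positive definite (Appendix A, Step 1). Translating the data conjugates $\mathsf L$ by a diagonal unitary matrix and leaves the process unchanged. We therefore assume $\|z_i\|\le R$.

**Definition 3 (Calibration).** Let $\bar\pi$ be a probability vector with $0<m\bar\pi_i<1$ for all $i$. A Gaussian $m$-DPP is calibrated to $\bar\pi$ with tolerance $\zeta$ if $|\pi_i/(m\bar\pi_i)-1|\le\zeta$ for all $i$. Its samples receive the weights $\omega_i=1/(m\bar\pi_i)$.

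Quality scores achieving $\zeta=0$ always exist (Lemma 12).

## 3 Coreset theorems

### 3.1 Concentration on an arbitrary data set

Let $h(k)$ be the rank of the Vandermonde matrix $(z_i^\alpha)_{i\le n,\,|\alpha|\le k}$. Set $\beta_0=1$ and $\beta_k=\frac{p-1}{k+p-1}$ for $k\ge1$. Our bounds involve the two quantities
$$s(m)=\sum_{k\ge0}(\beta_k-\beta_{k+1})\min\{m,h(k)\},\qquad b=\#\Big\{\alpha\in\mathbb N^p:\ |\alpha|+p<\frac{2R^2}{\tau^2}\Big\}.$$
The second satisfies $b\le(2eR^2/(p\tau^2))^p$, and **$b=0$ as soon as $\tau\ge R\sqrt{2/p}$**.

**Lemma 4.** *For every data set and every real $m>0$, $s(m)\le e\,m^{1-1/p}$. If $h(k)\le A(k+1)^r$ for all $k$, with $r\ge2$, then also $s(m)\le2pA^{1/r}m^{1-1/r}$ for integers $m\le n$.*

**Proof.** Replacing $h(k)$ by its upper bound $m_k=\binom{k+p}{p}$ can only increase $s$. The resulting function vanishes at $0$ and is piecewise linear, with breakpoints $m_k$. Let $n_k=\binom{k+p-1}{p-1}$ be the number of monomials of degree $k$, and $n_{-1}=0$. Since $\beta_kn_k=n_k-n_{k-1}$, its value at $m_\phi$ is
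$$\sum_{k\le\phi}\beta_kn_k=n_\phi=\frac{p}{\phi+p}\,m_\phi\le e\,m_\phi^{1-1/p},$$
where we used $m_\phi\le(e(\phi+p)/p)^p$. Concavity of $m^{1-1/p}$ extends the bound to all $m$.

For the second claim, let $k_j$ be the least $k$ with $h(k)\ge j$, so that $s(m)=\sum_{j\le m}\beta_{k_j}$. We have $\beta_{k_j}\le p/(k_j+1)\le p(A/j)^{1/r}$, and summing over $j$ concludes. ∎

**Theorem 5 (Concentration of Gaussian $m$-DPPs).** *Let $\mathcal S$ be drawn from an ordinary or twisted Gaussian $m$-DPP, with $1\le m<n$, any bandwidth and any quality scores. Set $v=10R^2(s(m)+b)$. For every function $g$ from $\mathcal X$ to a Hilbert space,*
$$\mathrm{Var}\Big(\sum_{i\in\mathcal S}g(x_i)\Big)\le v\,\mathrm{Lip}(g)^2.\tag{2}$$
*If $g$ is real-valued, then for all $t\in\mathbb R$,*
$$\mathbb E\exp\Big(t\Big(\sum_{i\in\mathcal S}g(x_i)-\sum_{i=1}^n\pi_ig(x_i)\Big)\Big)\le\exp\Big(\frac{t^2v\,\mathrm{Lip}(g)^2}{2}\Big).\tag{3}$$
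*In particular, $v\le10e\,R^2m^{1-1/p}$ for every $\tau\ge R\sqrt{2/p}$.*

The theorem rests on the following statement about DPPs of random size.

**Proposition 6.** *Let $\mathsf L$ be a Gaussian $L$-ensemble, $\mathcal S$ a sample from its DPP, and $\mu=\mathbb E|\mathcal S|$. Then*
$$\mathrm{Tr}\,\mathsf L(\mathsf I+\mathsf L)^{-1}-\mathrm{Tr}\,\mathsf L(2\mathsf I+\mathsf L)^{-1}\le s(\mu)+b,\tag{4}$$
$$\mathrm{Var}(|\mathcal S|)\le2(s(\mu)+b),\qquad\mathrm{Var}\Big(\sum_{i\in\mathcal S}z_i\Big)\le3R^2(s(\mu)+b).\tag{5}$$

It is proved in Appendix A. The idea is that multiplying by a coordinate raises the degree of a monomial. In the feature space of the kernel, a normalized form of this operation divides the covariance operator of the data by two, apart from $b$ directions. Yet it nearly preserves traces, because consecutive degrees contain nearly the same number of monomials. The two facts are compatible only if few eigenvalues of $\mathsf L$ are of order one, which forces $\mathsf K$ to be close to a projection.

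The usual distribution-free bounds on Gaussian kernel matrices control the size of the eigenvalues (e.g., Belkin, 2018). Inequality (4) instead limits how many of them can cluster at any one scale. For $p=1$, it is close in spirit to the displacement-rank bounds of Beckermann and Townsend (2017).

**Proof of Theorem 5.** Multiplying $\mathsf L$ by a positive constant does not change the $m$-DPP, so we may assume $\mu=m$. Take the nested sets of (D3), and an independent integer $\nu$ distributed as the size of the DPP. Then $\mathcal S_\nu$ follows the DPP, and the sums of the $z_i$ over $\mathcal S_m$ and over $\mathcal S_\nu$ differ in norm by at most $R|\nu-m|$. By (5) and the triangle inequality in $L^2$,
$$\mathrm{Var}\Big(\sum_{i\in\mathcal S_m}z_i\Big)\le(\sqrt3+\sqrt2)^2R^2(s(m)+b)\le v.$$
By (1), this says that $\sum_{i<j}w_{ij}\|x_i-x_j\|^2\le v$. As $w_{ij}\ge0$, a second use of (1) gives (2).

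Let $\psi(t)$ be the logarithm of the left side of (3). Then $\psi(0)=\psi'(0)=0$, and $\psi''(t)$ is the variance of $\sum_{i\in\mathcal S}g(x_i)$ under the law proportional to $\det(\mathsf L_{\mathcal S})\prod_{i\in\mathcal S}e^{tg(x_i)}$. This law is the Gaussian $m$-DPP with quality scores $q_ie^{tg(x_i)/2}$. Since (2) holds for all quality scores, $\psi''(t)\le v\,\mathrm{Lip}(g)^2$ for all $t$. Integrating twice gives (3). ∎

The proof also covers rougher functions. If $\|g(x)-g(x')\|\le H\|x-x'\|^a$ with $0<a\le1$, then Hölder's inequality and $\sum_{i<j}w_{ij}\le m$ give (2) and (3) with $H^2m^{1-a}v^a$ in place of $v\,\mathrm{Lip}(g)^2$.

**Corollary 7 (Vandermonde DPPs).** *Let $m=\binom{\phi+p}{p}<n$, and suppose that $\mathsf V=(q_iz_i^\alpha)_{i\le n,\,|\alpha|\le\phi}$ has rank $m$. The projective DPP with $\mathbb P(\mathcal S)\propto|\det\mathsf V_{\mathcal S}|^2$ satisfies (2) and (3) with $v=10R^2s(m)$.*

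**Proof.** We pass to the flat limit, as in Barthelmé et al. (2023). By the Cauchy–Binet formula,
$$\det\big(e^{\langle z_i,z_j\rangle/\tau^2}\big)_{i,j\in\mathcal S}=\sum_{A\subset\mathbb N^p,\ |A|=m}\big|\det(z_i^\alpha)_{i\in\mathcal S,\alpha\in A}\big|^2\prod_{\alpha\in A}\frac{\tau^{-2|\alpha|}}{\alpha!}.$$
The set $\{|\alpha|\le\phi\}$ is the unique $A$ minimizing $\sum_{\alpha\in A}|\alpha|$. The Gaussian $m$-DPP therefore converges to the stated law as $\tau\to\infty$, and (2) and (3) pass to the limit. ∎

For polynomial ensembles, a variance bound can also be obtained directly from the recurrence relations (Breuer and Duits, 2014; Bardenet and Hardy, 2020). The central limit theorem of the latter paper shows that the order $m^{1-1/d}$ is attained. For the ordinary kernel, no bound that is uniform over large bandwidths can thus have a better exponent.

### 3.2 Gaussian $m$-DPPs for coresets

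**Theorem 8 (Gaussian $m$-DPP for coresets).** *Let $\epsilon,\delta\in(0,1)$ and $\tau\ge R\sqrt{2/p}$. Draw $\mathcal S$ from a Gaussian $m$-DPP calibrated to $\bar\pi$ with tolerance $\epsilon/4$. Let $\Gamma$ bound the Lipschitz constants of the functions*
$$x_i\mapsto\frac{f(x_i,\theta)}{\bar\pi_iL(\theta)}\quad(\theta\in\Theta)\qquad\text{and}\qquad x_i\mapsto\frac1{n\bar\pi_i}.$$
*Suppose that $\eta$ balls of radius $\epsilon'=\epsilon\langle f\rangle_{\rm opt}/(6\gamma)$ cover $\Theta$. Then $\mathcal S$ is an $\epsilon$-coreset with probability at least $1-\delta$ if*
$$m\ge\left(\frac{870\,R^2\Gamma^2}{\epsilon^2}\log\frac{4\eta}{\delta}\right)^{\frac p{p+1}}.$$

**Proof.** Let $g$ be one of the listed functions. It is non-negative and $\sum_i\bar\pi_ig(x_i)=1$, so $\frac1m\sum_{i\in\mathcal S}g(x_i)$ has expectation within $\epsilon/4$ of $1$. By (3) and Chernoff's bound, it deviates from its expectation by more than $\epsilon/4$ with probability at most
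$$2\exp\Big(-\frac{\epsilon^2m^{1+1/p}}{320e\,R^2\Gamma^2}\Big)\le\frac\delta{2\eta}.$$
Take a union bound over the $\eta$ centers $\theta^*$ and the last function. With probability at least $1-\delta$, we have $|\hat L(\theta^*)/L(\theta^*)-1|\le\epsilon/2$ at every center, and $\sum_{i\in\mathcal S}\omega_i\le(1+\epsilon/2)n$.

Now take any $\theta$, and a center $\theta^*$ within $\epsilon'$ of it. Moving from $\theta^*$ to $\theta$ changes $L$ by at most $n\gamma\epsilon'\le\epsilon L(\theta)/6$, and changes $\hat L$ by at most $1+\epsilon/2$ times that amount. Therefore
$$\Big(1-\frac{5\epsilon}6\Big)L(\theta)\le\hat L(\theta)\le\Big(1+\frac\epsilon2\Big)\Big(1+\frac\epsilon3\Big)L(\theta)\le(1+\epsilon)L(\theta).\qquad∎$$

### 3.3 Links with the iid case

1. The theorem of Tremblay et al. (2019) requires $m\ge32\,\epsilon^{-2}\Gamma_\infty^2\log(4\eta/\delta)$, where $\Gamma_\infty$ is the supremum of the same functions. Theorem 8 replaces $\Gamma_\infty$ by $R\Gamma$ and raises the bound to the power $p/(p+1)$. The exponent of $1/\epsilon$ falls from $2$ to $2d/(d+1)$ for the ordinary kernel, and to $2d/(d+2)$ for the twisted kernel in even dimension. In the plane, the latter equals $1$.

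2. The rate requires no tuning of the bandwidth. It holds whenever $b=\mathcal O(m^{1-1/p})$, and the variance in (2) remains $o(m)$ whenever $b=o(m)$. For the twisted kernel in fixed even dimension, the second condition reads $\tau\gg Rm^{-1/d}$. The bandwidth only has to be large compared with the spacing of $m$ evenly spread points.

3. Suppose the data lie on an algebraic set of dimension $r\ge2$, such as a sphere or a union of subspaces. Then $h(k)\le A(k+1)^r$, with $A$ depending only on that set. By Lemma 4, the calibrated ordinary sampler has variance $\mathcal O(m^{-1-1/r})$, without any knowledge of the set.

4. Tremblay et al. ask whether an $m$-DPP has lower variance than conditional Poisson sampling with the same $\pi_i$. This cannot hold for all $f\ge0$ unless the two schemes have the same $w_{ij}$. Indeed, the difference of the covariance matrices of their indicator vectors has zero trace. If it is nonzero, some $g$ has larger variance under the $m$-DPP. Adding a constant makes $g$ positive without changing either variance, and $f(x_i)=\pi_ig(x_i)$ is a counterexample.

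   For Lipschitz costs, Theorem 5 gives a positive answer. With uniform $\pi_i$, conditional Poisson sampling is simple random sampling. For $\tau\ge R\sqrt{2/p}$, the ratio of the two variances is then at most
$$\frac{10e\,R^2\,\mathrm{Lip}(f)^2}{(1-m/n)\,\mathrm{Var}_{\mathcal X}(f)}\;m^{-1/p},$$
   where $\mathrm{Var}_{\mathcal X}(f)$ is the empirical variance of $f$.

### 3.4 Calibration cannot be omitted

Theorem 5 holds for $q\equiv1$. However, importance sampling applies it to $f/\pi$, and uncalibrated inclusion probabilities can be very irregular.

**Proposition 9.** *For all $d\ge1$, $m\ge2$, $\tau>0$ and $\delta>0$, there is a data set in the unit ball on which the Gaussian $m$-DPP with $q\equiv1$ and weights $1/\pi_i$ is a $\frac14$-coreset for $1$-means with probability at most $\delta$.*

**Proof.** First allow repeated points. Place $n_j$ points at each of $m+1$ distinct sites $y_0,\dots,y_m$ of the open unit ball. Let $D_j>0$ be the determinant of the kernel matrix of all sites except $y_j$. A sample contains one point from every site but one, and it omits site $j$ with probability $a_j\propto D_j/n_j$. Each retained site $j$ contributes $n_jf(y_j,\theta)/(1-a_j)$ to $\hat L$.

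By choosing the integers $n_j$, we can make $(a_j)$ as close as we wish to
$$a_0=a_1=\frac14,\qquad a_2=\dots=a_m=\frac1{2(m-1)}.$$
Do so while $y_1\to y_0$, the other sites being fixed. Then $D_j\to0$ for $j\ge2$, whereas $D_0$ and $D_1$ have a common positive limit. Hence $n_0/n$ and $n_1/n$ both tend to $1/2$.

Take $f(x,\theta)=\|x-\theta\|^2$ and $\theta=y_2$. The ratio $\hat L/L$ tends to $2/3$ if site $0$ or $1$ is omitted, and to $4/3$ otherwise. So when $y_1$ is close to $y_0$, no sample is a $\frac14$-coreset. Finally, separate the repeated points slightly. The law of $\mathcal S$ and the weights vary continuously, which proves the claim. ∎

### 3.5 Optimality of the twisted kernel

Consider the estimation of the mean of $u(x)=(1,x)$, that is, of the mass and the barycenter of the data.

**Theorem 10.** *Let $d\ge2$, and let $n$ be a multiple of $4m$. There is a set of $n$ points in the unit ball of $\mathbb R^d$ on which every Hermitian $m$-DPP, and every Hermitian DPP of expected size $m$, with positive inclusion probabilities satisfies*
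$$\mathrm{Var}\Big(\frac1n\sum_{i\in\mathcal S}\frac{u(x_i)}{\pi_i}\Big)\ge\frac3{64}\,m^{-1-2/d}.$$
*If $d$ is even, the twisted Gaussian $m$-DPP with $\tau\ge2/\sqrt d$ and uniform inclusion probabilities makes this variance at most $28\,m^{-1-2/d}$ on every set of $n$ points in the unit ball.*

**Proof.** The upper bound is (2) applied to $g=u/m$.

For the lower bound, let $r=(4m)^{-1/d}$. By comparing volumes, the unit ball contains $4m$ sites at pairwise distances greater than $r$. Put a cluster of $n/(4m)$ points very near each site, so that points in different clusters are more than $r$ apart.

We have $0\le w_{ij}\le\pi_i\pi_j$. The number $\kappa_i=\pi_i(1-\pi_i)-\sum_{j\ne i}w_{ij}$ is zero for an $m$-DPP, and equals $(\mathsf K-\mathsf K^2)_{ii}\ge0$ for a DPP. With $G_i=u(x_i)/(n\pi_i)$, the variance is
$$\sum_i\kappa_i\|G_i\|^2+\frac12\sum_{i\ne j}w_{ij}\|G_i-G_j\|^2.$$
The squared distance from $u(x_i)$ to the line spanned by $u(x_j)$ is
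$$\frac{\|u(x_i)\wedge u(x_j)\|^2}{\|u(x_j)\|^2}\ge\frac{\|x_i-x_j\|^2}{2}.$$
Thus $\|G_i-G_j\|^2\ge r^2/(2n^2\pi_i^2)$ for points in different clusters. Also $\|G_i\|^2\ge1/(n^2\pi_i^2)$.

If $i$ belongs to the cluster $c$, write $\pi(c)=\sum_{j\in c}\pi_j$. Then $\kappa_i+\sum_{j\notin c}w_{ij}\ge\pi_i(1-\pi(c))_+$. Using the Cauchy–Schwarz inequality twice, the variance is at least
$$\frac{r^2}{4n^2}\sum_c(1-\pi(c))_+\sum_{i\in c}\frac1{\pi_i}\ \ge\ \frac{r^2}{64m^2}\sum_c\Big(\frac1{\pi(c)}-1\Big)\ \ge\ \frac{3r^2}{16m}.$$
Since $r^2\ge m^{-2/d}/4$, the result follows. ∎

For even $d$, this answers the question of the optimal kernel in the minimax sense. It also shows that, in the worst case, no kernel gains more than a constant factor over iid sampling until $m$ is exponential in $d$. This agrees with the high-dimensional experiments of Tremblay et al. (2019).

## 4 Application to $k$-means

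Here $\theta$ is any set of at most $k<n$ centers in $\mathbb R^d$, and $f(x,\theta)=\mathrm{dist}(x,\theta)^2$. On data with several scales, the factor $R\Gamma$ of Theorem 8 can be large. We remove it with the ring decomposition of Chen (2009).

Take $k$ centers whose cost $U$ is within an absolute factor of the optimum (Kanungo et al., 2004). Assign each point to the nearest one, and set $r_0=\sqrt{U/n}$. Split the points assigned to each center into blocks, according to whether their distance to it lies in $[0,r_0]$ or in $(2^{l-1}r_0,2^lr_0]$ for $1\le l\le\lceil\frac12\log_2n\rceil$. There are $N=k(1+\lceil\frac12\log_2n\rceil)$ blocks, some possibly empty.

A block $j$ of level $l\ge0$ has $n_j$ points and lies in a ball of radius $R_j=2^lr_0$. By construction,
$$R_j\le2\sqrt n\,r_0,\qquad\sum_jn_jR_j^2\le5U.\tag{6}$$
Given $M\ge1$, set $m_j=\lceil M(1+Nn_jR_j^2/U)\rceil$. If $m_j\ge n_j$, keep the whole block with unit weights. Otherwise, draw from the block a Gaussian $m_j$-DPP with bandwidth at least $R_j\sqrt{2/p}$, calibrated to the uniform distribution with tolerance $\epsilon$. The blocks are sampled independently. By (6), the total size is at most $7NM$.

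**Theorem 11 (Gaussian DPPs for $k$-means).** *There is an absolute constant $C$ such that, for every data set and all $\epsilon,\delta\in(0,1)$, the choice*
$$M=C\left(\frac{d+\log(1/\delta)}{\epsilon^2}\right)^{\frac p{p+1}}$$
*yields a $C\epsilon$-coreset of size $\mathcal O(kM\log n)$ with probability at least $1-\delta$.*

The proof is in Appendix B. With the ordinary kernel, the error decays as $m^{-1/2-1/(2d)}$. This is the rate of Chakraborty et al. (2026), now valid on every data set. With the twisted kernel in even dimension, it decays as $m^{-1/2-1/d}$. For planar data and constant $\delta$, the size is $\mathcal O(k\epsilon^{-1}\log n)$.

## 5 Implementation

It remains to find the quality scores. The same problem arises for conditional Poisson sampling (Chen et al., 1994), whose iteration we borrow, and for rescaling vectors into a tight frame (Forster, 2002).

> **Algorithm 1** (Calibrated Gaussian $m$-DPP)
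>
> **Input:** $\mathcal X$, $m$, $\tau$, a target $\bar\pi$, and a tolerance $\zeta\in(0,\frac12]$.
>
> - Set $q\equiv1$ and compute the inclusion probabilities $\pi$ of the $m$-DPP.
> - While $\max_i|\pi_i/(m\bar\pi_i)-1|>\zeta$, replace every $q_i^2$ by $q_i^2\,m\bar\pi_i/\pi_i$ and recompute $\pi$.
> - Draw $\mathcal S$ from the $m$-DPP.
>
> **Output:** $\mathcal S$, with weights $1/(m\bar\pi_i)$.

**Lemma 12.** *Exactly calibrated quality scores exist. Moreover, if $\Delta=\min_{i\ne j}\|x_i-x_j\|$, the number of updates in Algorithm 1 is at most*
$$\frac{3\left(\log n+2m\log(1+\sqrt m\,\tau/\Delta)\right)}{\zeta^2\min_i\bar\pi_i}.$$

The proof is in Appendix C. Each update requires one eigendecomposition of $\mathsf L$ (Kulesza and Taskar, 2012), and wide bandwidths call for high numerical precision. The Vandermonde version of Corollary 7 replaces this step by a QR decomposition costing $\mathcal O(nm^2)$. It can be calibrated whenever all $m\times m$ minors of $\mathsf V$ are nonzero.

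## 6 Conclusion

The Gaussian $m$-DPP concentrates faster than independent sampling on every data set, and this follows from the algebraic structure of the kernel alone. Because the bound holds for all quality scores, it yields sub-Gaussian tails and leaves the inclusion probabilities free to be prescribed. Calibration then turns the heuristic of Tremblay et al. (2019) into a coreset construction with worst-case guarantees. In even dimension, a complex phase makes its variance minimax optimal.

Two limitations remain. In odd dimension, the twisted kernel has variance $m^{-1-2/(d+1)}$, which does not match Theorem 10. Also, our analysis concerns the exact kernel and its polynomial limit. It does not cover the approximation by $\mathcal O(m)$ random Fourier features that is used in practice.

## Appendix A. Proof of Proposition 6

Write $F(t)=t/(1+t)$, so that $\mathsf K=F(\mathsf L)$. We need a special case of the operator Jensen inequality (Hansen and Pedersen, 1982).

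**Lemma 13.** *Let $\mathsf A,\mathsf A'\succeq0$ and $\mathsf V_1,\dots,\mathsf V_p$ be bounded operators on a Hilbert space. If $\sum_l\mathsf V_l^*\mathsf V_l\preceq\mathsf I$ and $\sum_l\mathsf V_l^*\mathsf A\mathsf V_l\preceq\mathsf A'$, then*
$$\sum_l\mathsf V_l^*F(\mathsf A)\mathsf V_l\preceq F(\mathsf A').$$
*In particular, $\mathsf A\preceq\mathsf A'$ implies $F(\mathsf A)\preceq F(\mathsf A')$.*

**Proof.** We have $\langle y,F(\mathsf A)y\rangle=\min_u\{\|y-u\|^2+\langle u,\mathsf Au\rangle\}$, the minimum being attained at $u=(\mathsf I+\mathsf A)^{-1}y$. Hence, for every $u$,
$$\sum_l\langle\mathsf V_ly,F(\mathsf A)\mathsf V_ly\rangle\le\sum_l\Big(\|\mathsf V_l(y-u)\|^2+\langle\mathsf V_lu,\mathsf A\mathsf V_lu\rangle\Big)\le\|y-u\|^2+\langle u,\mathsf A'u\rangle.$$
Minimize over $u$. ∎

We now prove the proposition in five steps.

**Step 1** (Feature space). Dividing the points and $R$ by $\tau$, we may take $\tau=1$. Absorbing $e^{-\|z_i\|^2/2}$ into $q_i$, we have $\mathsf L_{ij}=q_iq_je^{\langle z_i,z_j\rangle}$.

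Let $(e_\alpha)$ be the canonical basis of $\ell^2(\mathbb N^p)$, and define $\mathsf T:\ell^2(\mathbb N^p)\to\mathbb C^n$ by
$$(\mathsf Te_\alpha)_i=q_i\,z_i^\alpha/\sqrt{\alpha!}\,.$$
Then $\mathsf L=\mathsf T\mathsf T^*$. Polynomials interpolate any values at distinct points, so $\mathsf T$ is onto and $\mathsf L$ is positive definite.

Let $1_l$ be the $l$-th unit multi-index. Define bounded operators on $\ell^2(\mathbb N^p)$ by
$$\mathsf W_le_\alpha=\sqrt{\frac{\alpha_l+1}{|\alpha|+p}}\;e_{\alpha+1_l},\qquad\mathsf De_\alpha=\frac{e_\alpha}{|\alpha|+p},\qquad\mathsf Be_\alpha=\beta_{|\alpha|}e_\alpha.$$
The $\mathsf W_l$ are normalized creation operators, familiar from multivariable operator theory (Arveson, 1998) and from quantum cloning (Werner, 1998). Let $\mathsf Z_l=\mathrm{diag}(z_1(l),\dots,z_n(l))$. Evaluating on basis vectors gives
$$\sum_l\mathsf W_l^*\mathsf W_l=\mathsf I,\qquad\sum_l\mathsf W_l\mathsf W_l^*=\mathsf I-\mathsf B,\qquad\mathsf T\mathsf W_l=\mathsf Z_l\mathsf T\mathsf D^{1/2}.\tag{7}$$
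Since the data lie in the ball of radius $R$,
$$\sum_l\mathsf Z_l^*\mathsf Z_l=\sum_l\mathsf Z_l\mathsf Z_l^*\preceq R^2\mathsf I.\tag{8}$$
We will compare $\mathsf L$ with an auxiliary $L$-ensemble and its marginal kernel,
$$\mathsf L'=R^2\,\mathsf T\mathsf D\mathsf T^*,\qquad\mathsf K'=F(\mathsf L').$$
Every operator whose trace is taken below has finite rank. We abbreviate $s=s(\mu)$.

**Step 2** (The auxiliary DPP has nearly as many points). Let $\mathsf C=\mathsf T^*\mathsf T$ and $\mathsf C'=R^2\mathsf D^{1/2}\mathsf C\mathsf D^{1/2}$. These have the same nonzero eigenvalues as $\mathsf L$ and $\mathsf L'$, respectively. By (7) and (8),
$$\sum_l\mathsf W_l^*\mathsf C\mathsf W_l=\mathsf D^{1/2}\mathsf T^*\Big(\sum_l\mathsf Z_l^*\mathsf Z_l\Big)\mathsf T\mathsf D^{1/2}\preceq\mathsf C'.$$
Lemma 13 gives $\sum_l\mathsf W_l^*F(\mathsf C)\mathsf W_l\preceq F(\mathsf C')$. Taking traces and using the middle identity of (7),
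$$\mathrm{Tr}\,\mathsf K-\mathrm{Tr}\,\mathsf K'\le\mathrm{Tr}\big(F(\mathsf C)\mathsf B\big).$$

Let $\mathsf P_k$ be the projection onto the span of the $e_\alpha$ with $|\alpha|\le k$. Then $\mathsf B=\sum_k(\beta_k-\beta_{k+1})\mathsf P_k$, with non-negative coefficients. The operator
$$\mathsf P_kF(\mathsf C)\mathsf P_k=(\mathsf T\mathsf P_k)^*(\mathsf I+\mathsf L)^{-1}(\mathsf T\mathsf P_k)$$
has rank $h(k)$, norm at most $1$, and trace at most $\mathrm{Tr}\,F(\mathsf C)=\mu$. Its trace is therefore at most $\min\{\mu,h(k)\}$. By the definition of $s$,
$$\mathrm{Tr}\,\mathsf K-\mathrm{Tr}\,\mathsf K'\le s.\tag{9}$$

**Step 3** (The auxiliary ensemble is half as large). Exactly $b$ diagonal entries of $R^2\mathsf D$ exceed $1/2$. Thus $\mathsf L'\preceq\mathsf L/2+\mathsf E$ for some $\mathsf E\succeq0$ of rank at most $b$. By monotonicity of $F$,
$$\mathsf K'\preceq F(\mathsf L/2)+\mathsf G,\qquad\mathsf G=(\mathsf I+\mathsf L/2)^{-1}-(\mathsf I+\mathsf L/2+\mathsf E)^{-1}.\tag{10}$$
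Here $0\preceq\mathsf G\preceq\mathsf I$, and the resolvent identity shows that $\mathsf G$ has rank at most $b$. So $\mathrm{Tr}\,\mathsf G\le b$. Combining (9) and (10),
$$\mathrm{Tr}\,F(\mathsf L)-\mathrm{Tr}\,F(\mathsf L/2)\le s+b,$$
which is (4).

**Step 4** (Variance of the size). For $t\ge0$,
$$F(t)(1-F(t))=\frac t{(1+t)^2}\le\frac{2t}{(1+t)(2+t)}=2\big(F(t)-F(t/2)\big).$$
By (D1) and (4),
$$\mathrm{Var}(|\mathcal S|)=\mathrm{Tr}\big(\mathsf K(\mathsf I-\mathsf K)\big)\le2(s+b).\tag{11}$$

**Step 5** (Variance of the sum of the points). Set $\mathsf Y=\sum_l\mathsf Z_l^*(\mathsf I-\mathsf K)\mathsf Z_l$. By (8), $0\preceq\mathsf Y\preceq R^2\mathsf I$. By (D1),
$$\mathrm{Var}\Big(\sum_{i\in\mathcal S}z_i\Big)=\mathrm{Tr}(\mathsf K\mathsf Y)=\mathrm{Tr}\big((\mathsf K-\mathsf K')\mathsf Y\big)+\mathrm{Tr}(\mathsf K'\mathsf Y).$$

For the first term, (10) gives $\mathsf K-\mathsf K'+\mathsf G\succeq\mathsf K-F(\mathsf L/2)\succeq0$. Therefore, by (9),
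$$\mathrm{Tr}\big((\mathsf K-\mathsf K')\mathsf Y\big)\le\mathrm{Tr}\big((\mathsf K-\mathsf K'+\mathsf G)\mathsf Y\big)\le R^2\,\mathrm{Tr}(\mathsf K-\mathsf K'+\mathsf G)\le R^2(s+b).$$

For the second term, (7) gives
$$\frac1{R^2}\sum_l\mathsf Z_l\mathsf L'\mathsf Z_l^*=\sum_l\mathsf T\mathsf W_l\mathsf W_l^*\mathsf T^*=\mathsf T(\mathsf I-\mathsf B)\mathsf T^*\preceq\mathsf L.$$
By (8), Lemma 13 applies with $\mathsf V_l=\mathsf Z_l^*/R$, and yields $\sum_l\mathsf Z_l\mathsf K'\mathsf Z_l^*\preceq R^2\mathsf K$. With (11), we obtain
$$\mathrm{Tr}(\mathsf K'\mathsf Y)=\mathrm{Tr}\Big((\mathsf I-\mathsf K)\sum_l\mathsf Z_l\mathsf K'\mathsf Z_l^*\Big)\le R^2\,\mathrm{Tr}\big((\mathsf I-\mathsf K)\mathsf K\big)\le2R^2(s+b).$$
Adding the two bounds proves (5). ∎

## Appendix B. Proof of Theorem 11

All implied constants are absolute. If $n\le1/\epsilon$, then $M\ge n$ and every point is kept, so assume $n>1/\epsilon$. For a set $I$ of blocks, let $L_I$ and $\hat L_I$ be their contributions to $L$ and $\hat L$. Note that the weights in block $j$ always sum to $n_j$.

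**Step 1** (A fixed $\theta$). Let $d_j$ be the least distance from a point of a nonempty block $j$ to $\theta$. On this block, $f(\cdot,\theta)$ has Lipschitz constant $\ell_j\le2(d_j+2R_j)$. Hence
$$n_j\ell_j^2\le8L_j(\theta)+32n_jR_j^2.$$
A block kept whole contributes no error. For any other block, Theorem 5 shows that $\hat L_j(\theta)$ is sub-Gaussian with variance parameter at most
$$10e\,R_j^2m_j^{1-1/p}\Big(\frac{n_j\ell_j}{m_j}\Big)^2=10e\,n_j\ell_j^2\cdot\frac{n_jR_j^2}{m_j}\cdot m_j^{-1/p}\le\frac{10e\,U\,n_j\ell_j^2}{NM^{1+1/p}}.$$
By independence, these parameters add up. By (6), their sum over $I$ is
$$\mathcal O\left(\frac{(L_I(\theta)+U)^2}{NM^{1+1/p}}\right).$$
The bias of $\hat L_I(\theta)$ is at most $\epsilon L_I(\theta)$. So, for some absolute $c>0$,
$$|\hat L_I(\theta)-L_I(\theta)|\le2\epsilon\,(L_I(\theta)+U)\tag{12}$$
except with probability $2\exp(-c\,\epsilon^2NM^{1+1/p})$.

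**Step 2** (Union bound). Let $\Omega$ be the union of the $k$ balls of radius $8\sqrt n\,r_0/\epsilon$ around the initial centers. It has an $\epsilon r_0$-net $\mathcal G$ with at most $k(17\sqrt n/\epsilon^2)^d$ points. Since $k<n$ and $1/\epsilon<n$, there are $e^{\mathcal O(dN)}$ pairs $(I,\theta')$ with $\theta'\in\mathcal G^k$. If $C$ is large enough, (12) holds for all of them with probability at least $1-\delta$. We work on this event.

**Step 3** (An arbitrary $\theta$). Let $I$ be the set of nonempty blocks with $d_j\le R_j/\epsilon$. On any other block, $f(\cdot,\theta)$ varies by a factor of at most $(1+2\epsilon)^2\le1+8\epsilon$. As the weights sum to $n_j$, such a block contributes an error of at most $8\epsilon L_j(\theta)$. If $I$ is empty, we are done.

Otherwise, let $x$ belong to a block $j\in I$. Its nearest center in $\theta$ lies within $R_j/\epsilon+3R_j$ of an initial center, and so belongs to $\Omega$ by (6). Form $\theta'\in\mathcal G^k$ by rounding the centers of $\theta\cap\Omega$ to the net, repeating one if necessary.

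For every such $x$, we have $|\mathrm{dist}(x,\theta)-\mathrm{dist}(x,\theta')|\le\epsilon r_0$, and consequently
$$|f(x,\theta)-f(x,\theta')|\le\epsilon\big(\min\{f(x,\theta),f(x,\theta')\}+2r_0^2\big).$$
Summing over the data and over the weighted sample, and using $nr_0^2=U$,
$$|L_I(\theta)-L_I(\theta')|\le\epsilon\,(L_I(\theta)+2U),\qquad|\hat L_I(\theta)-\hat L_I(\theta')|\le\epsilon\,(\hat L_I(\theta')+2U).$$
Together with (12) for $(I,\theta')$, this gives $|\hat L_I(\theta)-L_I(\theta)|=\mathcal O(\epsilon)(L_I(\theta)+U)$. Finally, $U=\mathcal O(L(\theta))$ by the choice of the initial centers. ∎

## Appendix C. Proof of Lemma 12

**Existence.** Let $\mathbb P_0$ be the $m$-DPP with $q\equiv1$. Write $y_i=q_i^2$ and $\pi_i^*=m\bar\pi_i$, and define
$$Z(y)=\mathbb E_0\prod_{i\in\mathcal S}y_i,\qquad\Psi(y)=\log Z(y)-\sum_i\pi_i^*\log y_i.$$
The inclusion probabilities are $\pi_i=\partial\log Z/\partial\log y_i$. Every $m$-subset has positive probability under $\mathbb P_0$, and $\pi^*$ lies in the relative interior of the convex hull of their indicator vectors. A finite exponential family attains every such mean, so exact calibration is possible.

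**Progress of one update.** Let $y_i'=y_i\pi_i^*/\pi_i$. By the concavity in (D2),
$$\log Z(y')\le\log Z(y)+\sum_i\pi_i\Big(\frac{y_i'}{y_i}-1\Big)=\log Z(y).$$
With $u_i=\pi_i/\pi_i^*$, it follows that
$$\Psi(y)-\Psi(y')\ge\sum_i\pi_i^*(u_i-1-\log u_i).$$
Each term is non-negative. If an update takes place, then $|u_i-1|>\zeta$ for some $i$, and the sum is at least $\zeta^2\min_i\pi_i^*/3$.

**Total progress.** Initially $\Psi=0$. Since $\pi^*$ is an average of indicator vectors, $\Psi\ge\log\min_{\mathcal S}\mathbb P_0(\mathcal S)$ everywhere. It thus suffices to prove that
$$\mathbb P_0(\mathcal S)\ge n^{-m}\big(1+\sqrt m\,\tau/\Delta\big)^{-2m^2}\quad\text{for every $m$-subset }\mathcal S.\tag{13}$$

Take $\tau=1$. For $q\equiv1$, the matrix $\mathsf L$ has unit diagonal. Its principal minors are therefore at most $1$, and the normalizing constant is at most $n^m$. Moreover, $\det\mathsf L_{\mathcal S}$ is a product of $m$ squared distances, each from one feature vector to the span of fewer than $m$ others.

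To bound one of these, translate its point to the origin and denote the other points by $z_j$. Identify $e_\alpha$ with the monomial $z^\alpha/\sqrt{\alpha!}$, which defines a unitarily invariant norm on polynomials. The polynomial
$$Q(z)=\prod_j\Big(1-\frac{\langle z,z_j\rangle}{\|z_j\|^2}\Big)$$
equals $1$ at the origin and vanishes at each $z_j$. The squared distance is thus at least $\|Q\|^{-2}$.

Multiplying a polynomial of degree less than $m$ by a linear form of unit norm increases its norm by a factor of at most $\sqrt m$. Hence $\|Q\|\le(1+\sqrt m/\Delta)^m$, and (13) follows. ∎
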